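# Undecidability of Globally Invertible Regularization for Differential-Algebraic Equations with Low-Rank Coefficient Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural preprocessing of a differential-algebraic equation (DAE) breaks down when the system Jacobian is singular, and the DAE must then be regularized. Oki and Song (2024) do this by transformations that are invertible at every point. Their algorithm finds the required certificate, a vanishing pair, whenever a singular Jacobian is written as $A_0+\sum_i h_iA_i$ with algebraically independent functions $h_i$ and rank-one matrices $A_i$. They leave coefficients of higher but still low rank to future work.

We show that the problem becomes undecidable at rank two. If the $h_i$ are algebraically independent monomials and the $A_i$ have rank at most two, no algorithm decides whether a globally valid, possibly nonconstant, vanishing pair exists. The same holds for linear symbolic matrices with coefficients of rank at most three. It is also undecidable whether an associated first-order DAE has a globally invertible regularization, even if auxiliary variables and nonlinear, time-dependent substitutions of any differential order are allowed.

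These results hold for polynomial, pole-free rational, analytic, and smooth transformations. They follow from one construction, which turns any parametrized polynomial system into a DAE that can be regularized in one of these classes exactly when the system has a solution in that class. The construction also gives a polynomial DAE with a smooth global regularization but no analytic one.

## 1 Introduction

A *differential-algebraic equation* (DAE) of size $n$ is a system of $n$ equations
$$
f(x,\dot x,\dots,x^{(k)},t)=0
$$
in $n$ unknown functions. Before integration, simulation software usually analyzes it by a structural method [12, 16, 17]. Such a method needs a functional matrix, the *system Jacobian*, to be nonsingular. Otherwise one first *regularizes* the DAE, typically by combinatorial relaxation [13], which repeatedly finds a certificate of singularity and uses it to rewrite the equations.

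The certificates produced by symbolic elimination [14, 20] may be valid only on part of the domain. A solver leaving that part has to pivot to another certificate. Iwata, Oki, and Takamatsu [11] avoided this by using constant certificates, and Oki and Song [15] widened the scope of their approach. They expand an $n\times n$ system Jacobian as
$$
J=A_0+h_1A_1+\dots+h_rA_r \tag{1}
$$
with functions $h_i$ and constant matrices $A_i$. They then look for a *vanishing pair*: invertible matrices $U,V$ such that $UJV$ has term-rank less than $n$. If $J$ is singular, the $h_i$ are algebraically independent, and $A_1,\dots,A_r$ have rank one, their algorithm returns a constant pair in $O((n+r)^3\log(n+r))$ operations [15, Theorem 4.6]. Their paper closes by asking for certificates when the coefficients have low rank.

At rank two, constant pairs no longer suffice. Consider the singular matrix
$$
\begin{pmatrix}c&0&a\\0&c&b\\-b&a&0\end{pmatrix}. \tag{2}
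$$
If $c$ is fixed to $1$, it has no constant vanishing pair, but polynomial row operations erase its last row and are invertible everywhere. If $c$ is a variable, no smooth pair is valid everywhere (Example 2.3). A complete pivoting-free method for low rank would have to find nonconstant certificates when they exist and report when they do not.

In this paper, we prove that there is no such method. To an $n\times n$ polynomial matrix $J(\alpha)$ with $\alpha\in\mathbb R^m$, we associate the DAE
$$
f_J:\qquad \dot\alpha=0,\qquad \dot B=0,\qquad J(\alpha)\dot x+Bx=0. \tag{3}
$$
This is a linear DAE for $x$ whose physical parameters $\alpha$ and $B\in\mathbb R^{n\times n}$ are included among the unknowns. Its size is $\bar n=m+n^2+n$. If $J$ has term-rank $n$, then $I\oplus J$ is a system Jacobian of $f_J$.

Let $\mathcal R$ be any one of four classes of real functions on Euclidean spaces: polynomials, rational functions whose denominators have no real zero, analytic functions, or smooth functions. An *$\mathcal R$-vanishing pair* is a vanishing pair whose matrices and their inverses have entries in $\mathcal R$. A DAE is *$\mathcal R$-regularizable* if a globally invertible transformation of class $\mathcal R$ makes its system Jacobian nonsingular at some point of some solution. The transformation may be nonlinear and time-dependent, involve derivatives, and add variables (Definition 2.4).

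**Theorem 1.1.** *Fix one of the four classes $\mathcal R$. Consider $n\times n$ matrices (1) of rank $n-1$ in which the $A_i$ are integer matrices, the $h_i$ are algebraically independent monomials in $\alpha$, and $\operatorname{rank}A_i\le2$ for $i\ge1$. Both of the following are undecidable:*

1. *whether $J$ has an $\mathcal R$-vanishing pair;*
2. *whether $f_J$ is $\mathcal R$-regularizable.*

*The same holds for linear symbolic matrices, where $h_i=\alpha_i$, under the bound $\operatorname{rank}A_i\le3$.*

The bound two is sharp: under the bound one, both answers are always yes by [15] and Lemma 2.5. For the three nonpolynomial classes, each of our instances comes with two local certificates that together cover the whole space. Thus one cannot even decide whether two certificates can be replaced by one.

We derive Theorem 1.1 from a more precise statement, Theorem 3.1. For every integer polynomial system $P(\theta,z)=0$, we construct $J$ so that $f_J$ is $\mathcal R$-regularizable if and only if $P$ has a solution $z(\theta)$ of class $\mathcal R$. This also shows that each of the four classes regularizes strictly more DAEs than the preceding one.

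Throughout, "global" includes the parameter values at which the DAE degenerates, as it does for the transformations in [15]. Our proof uses those values.

**Related Work.** Constant vanishing pairs for rank-one coefficients go back to Ivanyos, Karpinski, and Saxena [9]. For any linear symbolic matrix, a constant pair exists exactly when the noncommutative rank is deficient [5], and it can be found in polynomial time [10]. Hence Theorem 1.1 depends on allowing nonconstant certificates. Tan, Nedialkov, and Pryce [20] use such certificates and recommend multipliers that never vanish, but give no criterion for their existence.

The undecidability noted in [15, 20] is Richardson's theorem on zero testing of transcendental expressions [19]. It does not apply to our polynomial inputs. Recent noncomputability results for singular linear DAEs [1] concern solutions rather than reformulations.

We borrow several tools. Encoding arithmetic by incidences is von Staudt's idea, and Reineke [18] proved a universality theorem for invariant families of subspaces. The first two rows of (2) are of the kind that separates factor primeness from minor primeness of polynomial matrices [21]. Viewing combinatorial relaxation through pairs of lattices follows Hirai [8]. Our undecidable problems come from Denef [3] and Čadek et al. [2]; Franek and Krčál [6] applied the latter to robust solvability of equations.

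**Organization.** Section 2 defines vanishing pairs and global equivalence. Section 3 presents the construction, and Section 4 proves that every regularization yields a solution of the encoded system. Section 5 gives the hard instances, and Section 6 lists open questions.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $D=\mathrm d/\mathrm dt$. The submatrix of $A$ with row set $L$ and column set $H$ is $A[L,H]$, and $\oplus$ denotes the block diagonal sum. The rank of a functional matrix is the maximum of its pointwise ranks. A matrix is *$\mathcal R$-invertible* if it and its inverse have entries in $\mathcal R$. For the polynomial class we say *unimodular*.

## 2 Regularization and Global Equivalence

### 2.1 Structural Methods

For a DAE $f=0$, let $\sigma_f(i,j)$ be the highest order of a derivative of $x_j$ on which $f_i$ depends, or $-\infty$ if there is none. A pair $(p,q)$ of nonnegative integer vectors is *feasible* if $q_j-p_i\ge\sigma_f(i,j)$ for all $i,j$. Let $\hat\delta_f$ be the infimum of $\sum_jq_j-\sum_ip_i$ over feasible pairs. For an optimal pair, the system Jacobian is
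$$
\Bigl(\partial f_i/\partial x_j^{(q_j-p_i)}\Bigr)_{ij},
$$
with zero entries where $q_j<p_i$. If this matrix is nonsingular somewhere for a feasible pair, then that pair is tight on a perfect matching and is therefore optimal. Each iteration of combinatorial relaxation decreases $\hat\delta_f$.

### 2.2 Vanishing Pairs

The *term-rank* of a functional matrix is the largest number of entries, in distinct rows and columns, none of which is identically zero.

**Definition 2.1.** An *$\mathcal R$-vanishing pair* of an $n\times n$ matrix $J(\alpha)$ is a pair of $\mathcal R$-invertible matrices $U(\alpha),V(\alpha)$ such that $UJV$ has term-rank less than $n$.

By Kőnig's theorem, this means that $UJV$ has a zero block whose numbers of rows and columns sum to more than $n$. We will also use the bordering operation known as Higman's trick [7]:
$$
(A+Q_1Q_2)\oplus I\quad\sim\quad\begin{pmatrix}A&Q_1\\Q_2&-I\end{pmatrix}. \tag{4}
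$$
The two sides differ by block row and column additions with multipliers $Q_1,Q_2$ and a sign change.

**Lemma 2.2.** *If $J$ has an $\mathcal R$-vanishing pair, then $J=Q_1Q_2$ for matrices over $\mathcal R$ of sizes $n\times(n-1)$ and $(n-1)\times n$. If $J$ is such a product, then $J\oplus I_{n-1}$ has an $\mathcal R$-vanishing pair.*

*Proof.* The nonzero entries of $UJV$ are covered by a total of $n-1$ rows and columns. So $UJV$, and hence $J$, is a sum of $n-1$ products of a column and a row. For the second claim, (4) with $A=O$ gives an $n\times n$ zero block in a matrix of size $2n-1$. ∎

**Example 2.3.** Up to the order and signs of its rows, (2) is the generic $3\times3$ skew-symmetric matrix. The images of any line under its three coefficient matrices span a plane, and the images of any plane span $\mathbb R^3$. So there is no constant vanishing pair, whether or not $c$ is fixed to $1$.

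If $c=1$, adding $b$ times the first row and $-a$ times the second row erases the third. If $c$ is a variable, a smooth pair $(U,V)$ would give the constant pair $(U(0),V(0))$, by taking linear terms at the origin.

### 2.3 Global Equivalence

A *differential function* of $x$ is a function of class $\mathcal R$ in $t$, $x$, and finitely many derivatives of $x$. Let $\langle f\rangle$ be the set of finite sums $\sum c_{il}D^lf_i$, where the $c_{il}$ are differential functions. A substitution $x=\Phi$ replaces each $x^{(l)}$ by $D^l\Phi$.

**Definition 2.4.** Let $f=0$ and $g=0$ be DAEs of class $\mathcal R$ in $x$ and $y$, possibly of different sizes and orders. They are *$\mathcal R$-equivalent* if there are substitutions $x=\Phi$ and $y=\Psi$, given by differential functions of $y$ and $x$ respectively, such that

- the components of $g\circ\Psi$ and $x-\Phi\circ\Psi$ belong to $\langle f\rangle$, and
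- the components of $f\circ\Phi$ and $y-\Psi\circ\Phi$ belong to $\langle g\rangle$.

We call $f$ *$\mathcal R$-regularizable* if it is $\mathcal R$-equivalent to a DAE whose system Jacobian is nonsingular at some point of some solution.

Thus each DAE must follow from the other by differentiating and combining equations. This covers the row transformations, changes of variables, and auxiliary variables of [11, 15]. We require nonsingularity on a solution because structural methods fail if the determinant vanishes at all consistent points, even when it is not identically zero [14].

**Lemma 2.5.** *If an $n\times n$ polynomial matrix $J$ has rank $n-1$ and an $\mathcal R$-vanishing pair, then $f_J$ is $\mathcal R$-regularizable.*

*Proof.* Write $J=Q_1Q_2$ as in Lemma 2.2 and consider
$$
\dot\alpha=0,\qquad\dot B=0,\qquad Q_1\dot y+Bx=0,\qquad y-Q_2x=0.
$$
Since $D(Q_2x)-Q_2\dot x$ is a combination of the $\dot\alpha_i$, appending $y=Q_2x$ and forgetting $y$ give an $\mathcal R$-equivalence with $f_J$.

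Take $p=0$, and let $q$ be $0$ on $x$ and $1$ elsewhere. This feasible pair gives the matrix
$$
I\oplus\begin{pmatrix}B&Q_1\\-Q_2&O\end{pmatrix}.
$$
It is nonsingular whenever $J(\alpha)$ has rank $n-1$ and $B$ maps the line $\ker Q_2$ outside $\operatorname{im}Q_1$. Every such $(\alpha,B)$ lies on a solution with $x=y=0$. ∎

## 3 Proposed Construction

### 3.1 Overview

Let $P(\theta,z)=0$ be a finite system of polynomial equations with integer coefficients, with parameters $\theta\in\mathbb R^d$ and unknowns $z$. An *$\mathcal R$-solution* is a vector $z(\theta)$ of functions of class $\mathcal R$ that satisfies $P$ on all of $\mathbb R^d$.

**Theorem 3.1.** *From $P$ one can compute square matrices $J_2,J_3$ of corank one and of the form (1), with integer coefficients, such that:*

- *in $J_2$, the $h_i$ are algebraically independent monomials and $\operatorname{rank}A_i\le2$ for $i\ge1$;*
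- *in $J_3$, we have $h_i=\alpha_i$ and $\operatorname{rank}A_i\le3$ for $i\ge1$.*

*For $J\in\{J_2,J_3\}$ and each of the four classes $\mathcal R$, the following are equivalent.*

- (a) *$P$ has an $\mathcal R$-solution.*
- (b) *$J$ has an $\mathcal R$-vanishing pair.*
- (c) *$f_J$ is $\mathcal R$-regularizable.*
- (d) *$f_J$ is $\mathcal R$-equivalent to a DAE $g=0$ with $\hat\delta_g<\bar n$.*

The construction has three steps.

**Step 1.** Express $P$ by inclusions between subspaces.

**Step 2.** Build a singular matrix $J_P$ from these inclusions.

**Step 3.** Reduce the ranks of its coefficients.

We prove (a) ⇒ (b) along the way. The proof of the theorem is completed in Section 4.

### 3.2 Step 1: Encoding Equations by Subspaces

Move negative terms to the other side of each equation and name all intermediate results. We may then assume that $P$ consists of $z_0=1$, the equations $z_l=\theta_l$ for $l\in[d]$, and equations of the forms $z_i+z_j=z_k$ and $z_iz_j=z_k$. This preserves solvability in every class.

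Introduce a scale $\tau$. The *scaled system*, in unknowns $\zeta$, consists of

- $\zeta_0=\tau$ and $\zeta_l=\theta_l\zeta_0$ for $l\in[d]$;
- $\zeta_i+\zeta_j=\zeta_k$ for each equation $z_i+z_j=z_k$;
- $\zeta_i\zeta_j=\zeta_s$ and $\zeta_0\zeta_k=\zeta_s$, with a new index $s$, for each equation $z_iz_j=z_k$.

A solution of $P$ gives the solution $\zeta_i=\tau z_i$, $\zeta_s=\tau^2z_k$.

We now define a digraph with a vector space $E_v$ at each vertex. It has a *variable vertex* $i$ for each $\zeta_i$ and one more variable vertex $o$, all with $E_v=\mathbb R^2$. It has an *equation vertex*, with $E_v=\mathbb R^3$, for each equation in the second and third items. Each arc $e$ carries a linear map $M_e$, specified by the image of $(1,\zeta)$:

| Arcs | Images of $(1,\zeta)$ |
|---|---|
| $o\to0$ | $(1,\tau)$ |
| $0\to l$ for $l\in[d]$ | $(1,\theta_l\zeta)$ |
| from $i,j,k$ to the vertex of $\zeta_i+\zeta_j=\zeta_k$ | $(1,0,\zeta),\ (0,1,\zeta),\ (1,1,\zeta)$ |
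| from $i,j,k$ to the vertex of $\zeta_i\zeta_j=\zeta_k$ | $(1,\zeta,0),\ (0,1,-\zeta),\ (1,0,\zeta)$ |

Parallel arcs are allowed. A family of subspaces $S_v\subseteq E_v$ is *invariant* if $M_eS_u\subseteq S_v$ for every arc $e:u\to v$.

Given $\zeta$, define a row vector $\ell_v$ at each vertex. Put $\ell_o=(0,1)$ and $\ell_i=(-\zeta_i,1)$. At the vertex of a sum put $\ell_v=(-\zeta_i,-\zeta_j,1)$, and at the vertex of a product put $\ell_v=(-\zeta_i\zeta_j,\zeta_j,1)$.

**Lemma 3.2.** *Fix $\theta$ and $\tau$. The following hold over $\mathbb R$ and over $\mathbb C$.*

1. *If $\zeta$ solves the scaled system, then the family $(\ker\ell_v)$ is invariant.*
2. *If an invariant family consists of lines spanned by $(1,\zeta_v)$ at the variable vertices and planes at the equation vertices, then $\zeta$ solves the scaled system.*

*Proof.* The first two kinds of arcs express $\zeta_0=\tau$ and $\zeta_l=\theta_l\zeta_0$. At an equation vertex, the first two incoming vectors span $\ker\ell_v$. The value of $\ell_v$ on the third is $\zeta_k-\zeta_i-\zeta_j$ or $\zeta_k-\zeta_i\zeta_j$. So the three vectors lie in a plane exactly when the equation holds. ∎

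### 3.3 Step 2: Constructing the Singular Matrix

Take new variables $a,b,c,a',b',c',\theta_0$, and set $\tau=\theta_0cc'$. Take also a variable $\mu_v$ for each vertex and $\gamma_e$ for each arc. On $E=\bigoplus_vE_v$, define
$$
F=\sum_v\mu_v\pi_v+\sum_e\gamma_eM_e,
$$
where $\pi_v$ is the coordinate projection onto $E_v$ and each $M_e$ is extended by zero.

Let $L$ be the set consisting of the last coordinate of each $E_v$, and let $H$ be the set of the other coordinates of $E$. Write $H_v$ for the hyperplane of $E_v$ on which the last coordinate vanishes. Take a variable $w_i$ for every coordinate $i$. Let $w$ be the column with entries $w_i$ on $H$ and zeros on $L$. Let $w'$ be the row with entries $w_i$ on $L$ and zeros on $H$.

Split (2) into
$$
G=\begin{pmatrix}c&0&a\\0&c&b\end{pmatrix},\qquad\rho=(-b,\ a,\ 0),
$$
and define $G',\rho'$ in the same way from $a',b',c'$. These satisfy
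$$
(-b,\ a)\,G=c\rho,\qquad(-b',\ a')\,G'=c'\rho'. \tag{5}
$$
So row operations with $G$ can erase a multiple of $\rho$ whose multiplier is divisible by $c$. Our matrix is
$$
J_P=\begin{pmatrix}G&O&O\\ w\rho&F&O\\ O&\rho'^{\top}w'&G'^{\top}\end{pmatrix}. \tag{6}
$$
Its row blocks have sizes $2,\dim E,3$, and its column blocks have sizes $3,\dim E,2$.

**Lemma 3.3.** *The matrix $J_P$ has corank one. If $P$ has an $\mathcal R$-solution, then $J_P$ has an $\mathcal R$-vanishing pair.*

*Proof.* The vector $(a,b,-c,0,\dots,0)^\top$ lies in the kernel. Deleting the third column and the last row leaves the determinant $c^2c'^2\det F\not\equiv0$. This proves the first claim.

An $\mathcal R$-solution gives a solution $\zeta$ of the scaled system whose components are divisible by $cc'$ in $\mathcal R$. Let $T_v$ be the identity matrix on $E_v$ with its last row replaced by $\ell_v$, and put $T=\bigoplus_vT_v$. Then $\det T=1$, and both $T-I$ and $T^{-1}-I$ are divisible by $cc'$. Since $T_v$ maps $\ker\ell_v$ onto $H_v$, Lemma 3.2 gives
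$$
(TFT^{-1})[L,H]=O.
$$

Multiply the middle row block of (6) by $T$ on the left, and the middle column block by $T^{-1}$ on the right. The entries of $Tw$ indexed by $L$ are divisible by $c$. By (5), row operations using the first two rows erase the rows $L$ of $Tw\rho$ and change nothing else. Likewise, the entries of $w'T^{-1}$ indexed by $H$ are divisible by $c'$. Column operations using the last two columns therefore erase the columns $H$ of $\rho'^\top w'T^{-1}$.

Now the rows $L$ and the last three rows vanish on the first three columns and the columns $H$. The sides of this zero block sum to $\dim E+6$, while the matrix has size $\dim E+5$. ∎

### 3.4 Step 3: Reducing Coefficient Ranks

Apply (4) to the products $w\rho$ and $\rho'^\top w'$. After permuting rows and columns, we obtain
$$
\hat J=\begin{pmatrix}
G&0&O&0&O\\
\rho&-1&0&0&0\\
O&w&F&0&O\\
0&0&w'&-1&0\\
O&0&O&\rho'^\top&G'^\top
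\end{pmatrix}.
$$
Each variable occurs at most three times in $\hat J$. The only nonlinear monomials are $\gamma_e\theta_0cc'$ for the arc $o\to0$ and $\gamma_e\theta_l$ for the arcs $0\to l$, and each of these occurs once.

**The matrix $J_3$.** Split the nonlinear monomials into single variables by repeated use of (4). This does not change the number of occurrences of any variable. The result $J_3$ is a linear symbolic matrix in which every variable has a coefficient of rank at most three.

**The matrix $J_2$.** Expand $\hat J$ by monomials. Each $M_e$ has two columns, so the monomial $\gamma_e$ has a coefficient of rank at most two. Every other nonconstant monomial occurs at most twice, except $\mu_v$ for an equation vertex $v$.

No arc leaves such a vertex. Hence the column belonging to the last coordinate $i$ of $E_v$ has only the two nonzero entries $\mu_v$ and $w_i$. For each equation vertex, multiply this column by a new variable $u_v$. Call the result $\tilde J$, let $n'$ be its size, and put $J_2=\tilde J\oplus I_{n'-1}$.

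All nonconstant monomials of $J_2$ now have coefficients of rank at most two. Their number equals the number of variables, and every variable is a quotient of products of them. Thus they are algebraically independent.

**Lemma 3.4.** *The matrices $J_2$ and $J_3$ have corank one. If $J_P$ has an $\mathcal R$-vanishing pair, then so do $J_2$ and $J_3$.*

*Proof.* All the operations above preserve the corank. The matrices $\hat J$ and $J_3$ are unimodularly equivalent to matrices of the form $J_P\oplus I$, so they inherit a vanishing pair. By Lemma 2.2, $\hat J$ is then a product with inner dimension $n'-1$. So is $\tilde J$, and Lemma 2.2 gives a pair for $J_2$. ∎

## 4 Recovering a Solution from a Regularization

A regularization need not come from a vanishing pair, and there is no bound on its size or order. We first linearize it. We then turn the linearization into a pair of lattices, from which we extract an invariant family.

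### 4.1 Linearizing an Equivalence

Let $f=f_J$ and $g$ be $\mathcal R$-equivalent, and fix corresponding solutions of the two DAEs. For a vector $\varphi$ of differential functions of $x$, its linearization along the solution is the matrix differential operator
$$
\mathsf L_\varphi=\sum_l(\partial\varphi/\partial x^{(l)})D^l,
$$
and likewise for functions of $y$. All $D^lf$ and $D^lg$ vanish along the solutions. So Definition 2.4 and the chain rule give matrix differential operators $R_1,\dots,R_4$ with
$$
\begin{aligned}
\mathsf L_g\mathsf L_\Psi&=R_1\mathsf L_f,&\qquad I-\mathsf L_\Phi\mathsf L_\Psi&=R_2\mathsf L_f,\\
\mathsf L_f\mathsf L_\Phi&=R_3\mathsf L_g,&I-\mathsf L_\Psi\mathsf L_\Phi&=R_4\mathsf L_g.
\end{aligned}\tag{7}
$$

**Lemma 4.1.** *If $\det J\equiv0$ and the system Jacobian of $g$ is nonsingular at a point of a solution, then $\hat\delta_g<\bar n$.*

*Proof.* Linearize along that solution, and take kernels in the space of smooth germs at the given time. By (7), $\ker\mathsf L_f$ and $\ker\mathsf L_g$ are isomorphic.

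Let $(p,q)$ be the optimal pair for $g$. The equations $D^{p_i}(\mathsf L_g\eta)_i=0$ can be solved for the derivatives $\eta_j^{(q_j)}$, so their solution space has dimension $\sum_jq_j$. Within this space, $\ker\mathsf L_g$ is cut out by $\sum_ip_i$ linear initial conditions. Its dimension is therefore finite and at least $\hat\delta_g$.

In $\ker\mathsf L_f$, the variations of $\alpha$ and $B$ are constant. The subspace on which they vanish is the kernel of the constant-coefficient operator $J(\alpha)D+B$. Since this kernel is finite-dimensional, $\det(sJ(\alpha)+B)$ is a nonzero polynomial in $s$, and its degree equals that dimension. The degree is at most $n-1$. Hence $\hat\delta_g\le m+n^2+n-1$. ∎

### 4.2 From an Equivalence to a Pair of Lattices

Let $\mathbb F=\mathbb C$ if $\mathcal R$ is the polynomial class, and $\mathbb F=\mathbb R$ otherwise. A *point* is a value of $(\alpha,B)$ over $\mathbb F$. In the polynomial case, all identities below are polynomial in $(\alpha,B)$, so they extend from real to complex points.

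Write $\mathcal O=\mathbb F[[\varepsilon]]$. For a finite-dimensional space $W$, a *lattice* in the space $W((\varepsilon))$ of Laurent series is an $\mathbb F$-linear subspace $X$ such that
$$
\varepsilon^jW[[\varepsilon]]\subseteq X\subseteq\varepsilon^{-j}W[[\varepsilon]]
$$
for some $j$. We do not require $\varepsilon X\subseteq X$. The *volume* of $X$ is
$$
\operatorname{vol}X=\dim\bigl(X/\varepsilon^jW[[\varepsilon]]\bigr)-j\dim W,
$$
which does not depend on $j$. For a subspace $W'\subseteq W$, it is the sum of the volumes of $X\cap W'((\varepsilon))$ and of the image of $X$ in $(W/W')((\varepsilon))$.

Let $\mathcal D$ be the ring of finite sums $\sum_lc_l(t)D^l$, where each $c_l$ is a formal power series in $t$ whose coefficients are functions of $(\alpha,B)$ of class $\mathcal R$. At each point, $\mathcal D$ acts on $\mathbb F((\varepsilon))$ by the formal Laplace transform, as in Sato's theory:
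$$
D\cdot\varepsilon^j=\varepsilon^{j-1},\qquad t\cdot\varepsilon^j=j\varepsilon^{j+1}.
$$
These rules respect $Dt-tD=1$, and power series in $t$ act because $t$ raises the exponent. An operator of order at most $l$ maps $\varepsilon^j\mathcal O$ into $\varepsilon^{j-l}\mathcal O$. Every operator preserves $\mathbb F[\varepsilon^{-1}]$.

It follows that matrices in $\mathrm{GL}_N(\mathcal D)$ map lattices to lattices and preserve volume. Indeed, they act bijectively on $\mathbb F[\varepsilon^{-1}]^N$, and $\operatorname{vol}X+N$ is the kernel dimension minus the cokernel dimension of the natural map
$$
X\longrightarrow\mathbb F((\varepsilon))^N/\mathbb F[\varepsilon^{-1}]^N.
$$

Let $\mathcal G_N$ be the group of operators generated by $\mathrm{GL}_N(\mathcal D)$ and the matrices $\operatorname{diag}\{\varepsilon^{k_i}\}$ with $k_i\in\mathbb Z$. The latter decrease volume by $\sum_ik_i$. For $U\in\mathcal G_N$, each Laurent coefficient of $U\xi$ is a finite linear combination of coefficients of $\xi$, with multipliers in $\mathcal R$.

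**Definition 4.2.** A *shrinking pair* of an $n\times n$ matrix $J$ consists of $U,V\in\mathcal G_N$, for some $N\ge n$, such that
$$
M=(J+\varepsilon B)\oplus I_{N-n},\qquad X=V\mathcal O^N,\qquad Y=U^{-1}\mathcal O^N
$$
satisfy $MX\subseteq Y$ and $\operatorname{vol}X>\operatorname{vol}Y$ at every point.

**Lemma 4.3.** *If $f=f_J$ is $\mathcal R$-equivalent to $g$ with $\hat\delta_g<\bar n$, then $J$ has a shrinking pair.*

*Proof.* Linearize along the constant solutions $(\alpha,B,0)$ of (3), and replace all coefficients by their Taylor series at $t=0$. Then (7) holds over $\mathcal D$, and
$$
\mathsf L_f=DI_{m+n^2}\oplus(JD+B).
$$
Following Fitting's comparison of two presentations of a module [4], put
$$
C_1=\begin{pmatrix}\mathsf L_f&O\\-\mathsf L_\Psi&I\end{pmatrix},\qquad
C_2=\begin{pmatrix}I&-\mathsf L_\Phi\\O&\mathsf L_g\end{pmatrix},
$$
$$
U_1=\begin{pmatrix}R_2&-\mathsf L_\Phi\\R_1&\mathsf L_g\end{pmatrix},\qquad
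U_2=\begin{pmatrix}\mathsf L_f&R_3\\-\mathsf L_\Psi&R_4\end{pmatrix}.
$$
By (7), we have $U_1C_1=C_2$ and $U_2C_2=C_1$.

At a real point, the entries lie in the Noetherian domain $\mathbb R[[t]][D]$, which embeds in a skew field. If $B$ is nonsingular, then $C_1$ is invertible over this skew field. At such points $U_2U_1=I$, and hence also $U_1U_2=I$. These points are dense, so $U_1$ is invertible over $\mathcal D$. Thus
$$
U_1(\mathsf L_f\oplus I)V_1=I\oplus\mathsf L_g,\qquad
V_1=\begin{pmatrix}I&O\\-\mathsf L_\Psi&I\end{pmatrix}\begin{pmatrix}I&\mathsf L_\Phi\\O&I\end{pmatrix}.
$$

Choose a feasible pair $(p,q)$ for $g$ with $\sum q_j-\sum p_i<\bar n$, and set
$$
U=(I\oplus\operatorname{diag}\{\varepsilon^{-p_i}\})\,U_1\,(\varepsilon^{-1}I_{\bar n}\oplus I),\qquad
V=V_1\,(I\oplus\operatorname{diag}\{\varepsilon^{q_j}\}).
$$
For $M=I\oplus(J+\varepsilon B)\oplus I$, we obtain
$$
UMV=I\oplus\operatorname{diag}\{\varepsilon^{-p_i}\}\,\mathsf L_g\operatorname{diag}\{\varepsilon^{q_j}\}.
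$$
This operator preserves $\mathcal O^N$, because the $(i,j)$ entry of $\mathsf L_g$ has order at most $q_j-p_i$. Moreover, $\operatorname{vol}X=-\sum q_j$ exceeds $\operatorname{vol}Y=-\sum p_i-\bar n$. Permuting coordinates gives a shrinking pair. ∎

**Lemma 4.4.** *If $J_2$ or $J_3$ has a shrinking pair, then so does $J_P$.*

*Proof.* Three operations preserve the existence of a shrinking pair.

- Variables may be replaced by real constants.
- $J$ may be replaced by $U_0JV_0$ for unimodular $U_0,V_0$. Substitute $B=U_0^{-1}B'V_0^{-1}$, and absorb $U_0^{-1}$ and $V_0^{-1}$ into $U$ and $V$.
- $J'\oplus I$ may be replaced by $J'$. Substitute $B=B'\oplus O$.

These operations lead from $J_3$ to $J_P$. They also lead from $J_2$ to $J_P$, starting with $u_v=1$. ∎

### 4.3 From a Pair of Lattices to an Invariant Family

Fix a shrinking pair of $J_P$. Let $Z$ be the linear space of points at which $B$ and all $\mu_v,\gamma_e,w_i$ vanish. At a point of $Z$, the matrix
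$$
M=G\oplus O_E\oplus G'^\top\oplus I
$$
does not involve $\varepsilon$. Its kernel and cokernel over $\mathbb F$ are
$$
K=\ker G\oplus E\oplus\ker G'^\top,\qquad
C=\operatorname{coker}G\oplus E\oplus\operatorname{coker}G'^\top.
$$
They have the same dimension, which is at least two. For each variable $\omega$ of $J_P$, let $\partial_\omega:K\to C$ be the map induced by $\partial J_P/\partial\omega$ at this point.

Put
$$
\Delta=\partial_c+\sum_v\partial_{\mu_v}+\partial_{c'}.
$$
This map respects the three summands and is the identity on $E$. Its first part $\ker G\to\operatorname{coker}G$ is surjective. Indeed, if $c\ne0$ the target is zero, and if $c=0$ then $\ker G$ contains the first two unit vectors. Since $\dim\ker G=\dim\operatorname{coker}G+1$, this part has a one-dimensional kernel. The third part is the dual of such a surjection, so it is injective. Thus
$$
\dim\ker\Delta=1\quad\text{at every point of }Z. \tag{8}
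$$

Let $X'=X\cap K((\varepsilon))$, and let $Y'$ be the image of $Y$ in $C((\varepsilon))$. The next lemma shows that these lattices are determined by their coefficients at a single exponent, whatever the order of the original transformation.

**Lemma 4.5.** *At each point of $Z$, there are an integer $k$ and subspaces $\bar X\subseteq K$ and $\bar Y\subseteq C$ with $\dim\bar X=\dim\bar Y+1$ such that*
$$
X'=\varepsilon^k\bar X+\varepsilon^{k+1}K[[\varepsilon]],\qquad
Y'=\varepsilon^k\bar Y+\varepsilon^{k+1}C[[\varepsilon]]. \tag{9}
$$
*They satisfy*
$$
\partial_\omega\bar X\subseteq\bar Y\ \text{ for all }\omega,\qquad
\bar Y=\Delta\bar X,\qquad\bar X=\Delta^{-1}\bar Y. \tag{10}
$$
*The integer $k$ is constant on $Z$.*

*Proof.* By additivity of volume,
$$
\operatorname{vol}X=\operatorname{vol}X'+\operatorname{vol}MX,\qquad
\operatorname{vol}Y=\operatorname{vol}Y'+\operatorname{vol}\bigl(Y\cap(\operatorname{im}M)((\varepsilon))\bigr),
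$$
where $MX$ is regarded as a lattice in $(\operatorname{im}M)((\varepsilon))$. As $MX\subseteq Y$, we get $\operatorname{vol}X'>\operatorname{vol}Y'$.

Take $\xi\in X'$ and write $\xi=V\xi_0$ at the given point, with $\xi_0\in\mathcal O^N$. Keep $\xi_0$ fixed and differentiate the relation $UMV\xi_0\in\mathcal O^N$ with respect to any parameter. Since $M\xi=0$, this gives
$$
(\partial M)\xi+M(\partial V)\xi_0\in Y.
$$
Hence the class of $(\partial M)\xi$ lies in $Y'$. Using the variables of $J_P$ and then the entries of $B$, we obtain
$$
\partial_\omega X'\subseteq Y',\qquad
\varepsilon AX'\subseteq Y'\quad\text{for every linear map }A:K\to C. \tag{11}
$$

Let $X_j\subseteq K$ be the space of coefficients of $\varepsilon^j$ in elements of $X'\cap\varepsilon^jK[[\varepsilon]]$. Define $Y_j\subseteq C$ likewise, and put $d_j=\dim X_j-\dim Y_j$. Then
$$
\sum_jd_j=\operatorname{vol}X'-\operatorname{vol}Y'\ge1.
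$$
By (11), we have $\Delta X_j\subseteq Y_j$, and $X_{j-1}\ne0$ implies $Y_j=C$. There are three kinds of indices.

- If $X_{j-1}=0$ and $X_j\ne0$, call $j$ a *start*. Here $d_j\le1$ by (8).
- If $X_{j-1}\ne0$ and $X_j=0$, call $j$ an *end*. Here $d_j=-\dim C\le-2$.
- At every other index, $d_j\le0$.

We have $X_j=0$ for very negative $j$ and $X_j=K$ for large $j$, so there is one more start than there are ends. The sum can therefore be positive only if there is no end, the unique start $k$ has $d_k=1$, and all other $d_j$ vanish. Consequently $X_j$ and $Y_j$ are zero for $j<k$ and are the whole spaces for $j>k$.

This proves (9) with $\bar X=X_k$ and $\bar Y=Y_k$. The inclusions in (10) follow from (11). The two equalities then follow from (8) and $d_k=1$.

Finally, (9) gives the following descriptions, in which $\xi$ and $\eta$ have entries in $\mathbb F$ and norm one:
$$
\begin{aligned}
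k\le j&\iff\text{some column }\xi\text{ satisfies }M\xi=0\text{ and }V^{-1}\varepsilon^j\xi\in\mathcal O^N,\\
k\ge j&\iff\text{some row }\eta\text{ satisfies }\eta M=0\text{ and }\eta U^{-1}\mathcal O^N\subseteq\varepsilon^{j+1}\mathcal O.
\end{aligned}
$$
By continuity of the coefficients and compactness of the unit sphere, both conditions define closed subsets of $Z$. Thus every level set of $k$ is open. As $Z$ is connected, $k$ is constant. ∎

Define $S_v=\bar X\cap E_v$ at each point of $Z$.

**Lemma 4.6.** *The family $(S_v)$ is invariant, and $S_v=\bar Y\cap E_v$. Each $S_v$ is the kernel of a matrix over $\mathcal R$ that has constant rank on $Z$. In particular, $S_v$ varies continuously.*

*Proof.* Since $\Delta$ is the identity on $E_v$, (10) gives $S_v=\bar Y\cap E_v$. It also gives
$$
\pi_v\bar Y=\pi_v\bar X=\partial_{\mu_v}\bar X\subseteq\bar Y\cap E_v,
$$
so $S_v=\pi_v\bar Y$. For an arc $e:u\to v$, we have $M_eS_u=\partial_{\gamma_e}S_u\subseteq\bar Y\cap E_v=S_v$.

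By (9), the space $S_v$ and its annihilator are
$$
S_v=\{\xi\in E_v:\varepsilon^k\xi\in X\},\qquad
S_v^\perp=\{\eta\in E_v^*:\eta Y\subseteq\varepsilon^{k+1}\mathcal O\}.
$$
Each is defined by finitely many linear equations with coefficients in $\mathcal R$. So both dimensions are upper semicontinuous on $Z$. Their sum is $\dim E_v$, and hence both are constant. ∎

The blocks $G$ and $G'$ now impose boundary conditions on this family.

**Lemma 4.7.** *On $Z$, we have $\dim S_v=\dim E_v-1$. Moreover, $S_v=H_v$ wherever $a=b=c=0$.*

*Proof.* First take a point with $a=b=c=0$. The third unit vector of the first column block lies in $\ker\Delta\subseteq\bar X$. Its image under $\partial_b$ is the second unit vector of the first row block. So the coordinate functional $\eta$ of this row does not vanish on $\bar Y$. Equivalently, $\eta Y\not\subseteq\varepsilon^{k+1}\mathcal O$.

This is an open condition, so it persists when $a$ is changed to a small nonzero value. The second row of $M$ is still zero there, and thus $\eta\bar Y\ne0$. Since $\bar Y=\Delta\bar X$, some $\xi\in\bar X$ has second coordinate $\xi_2\ne0$. For $i\in H$, with unit vector $\mathbf e_i\in E$, we get
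$$
\partial_{w_i}\xi=a\xi_2\mathbf e_i\in\bar Y.
$$
Hence $H_v\subseteq S_v$ for all $v$. By continuity, this also holds at $a=0$.

Next take a point with $a'=b'=c'=0$, and let $\xi$ be the unit vector of the last column of $J_P$. Then $\partial_{b'}\xi$ is the unit vector of the last row of $J_P$, which is outside $\operatorname{im}\Delta$. By (10), $\xi\notin\bar X$. Equivalently, $\varepsilon^k\xi\notin X$.

This persists when $a'$ is changed to a small nonzero value. There $\xi$ still lies in $K$, so $\xi\notin\bar X$ and $\Delta\xi\notin\bar Y$. Let $i$ be the last coordinate of $E_v$. For every $\xi'\in S_v$,
$$
a'\xi'_i\,\Delta\xi=\partial_{w_i}\xi'\in\bar Y,
$$
which forces $\xi'_i=0$. Hence $S_v\subseteq H_v$. By continuity, this also holds at $a'=0$.

Both inclusions hold at the origin, which determines the constant dimension of $S_v$. The first inclusion is therefore an equality wherever $a=b=c=0$. ∎

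We can now finish the proof of the main construction.

*Proof of Theorem 3.1.* Section 3.4 establishes the forms of $J_2$ and $J_3$. Lemmas 3.3 and 3.4 give (a) ⇒ (b), Lemma 2.5 gives (b) ⇒ (c), and Lemma 4.1 gives (c) ⇒ (d).

Assume (d). By Lemmas 4.3 and 4.4, $J_P$ has a shrinking pair. Restrict the resulting family $(S_v)$ to the points of $Z$ with
$$
a=b=a'=b'=0,\qquad c'=\theta_0=1.
$$
The remaining coordinates are $\theta=(\theta_1,\dots,\theta_d)$ and $c$, and we have $\tau=c$.

For a variable vertex $i$, write $S_i$ as the kernel of a two-column matrix $(N_1\ N_2)$ over $\mathcal R$. By Lemma 4.7, $N_1(\theta,0)=0$ and $N_2(\theta,0)\ne0$ for every $\theta\in\mathbb F^d$. So for fixed $\theta$ and small $c$, the line $S_i$ is spanned by $(1,\zeta_i)$, where $\zeta_i$ is smooth in $c$ and vanishes at $c=0$. By Lemma 3.2, these functions solve the scaled system. Put
$$
z_i(\theta)=\frac{\partial\zeta_i}{\partial c}(\theta,0).
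$$
Divide the linear equations of the scaled system by $c$, divide the equations $\zeta_i\zeta_j=\zeta_0\zeta_k$ by $c^2$, and let $c\to0$. This shows that $z$ solves $P$.

It remains to show that $z_i$ is of class $\mathcal R$. There is a row $\lambda(\theta)$ over $\mathcal R$ with $\lambda(\theta)N_2(\theta,0)=1$. For the three nonpolynomial classes, take $\lambda=N_2^\top/\|N_2\|^2$ at $c=0$. For polynomials, the entries of $N_2(\theta,0)$ have no common complex zero, so the Nullstellensatz gives $\lambda$. Differentiating $N_1+\zeta_iN_2=0$ at $c=0$ now yields
$$
z_i=-\lambda\,\frac{\partial N_1}{\partial c}(\theta,0),
$$
which is of class $\mathcal R$. This proves (a). ∎

## 5 Hard Instances

### 5.1 Undecidability

We use two known theorems.

**Theorem 5.1** (Denef [3]). *It is undecidable whether a polynomial equation with coefficients in $\mathbb Z[\theta]$, for a single variable $\theta$, has a solution in $\mathbb R[\theta]$.*

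**Theorem 5.2** (Čadek et al. [2, Theorem 1.1(a)]). *For a fixed triangulation of the sphere $S^2$, the following is undecidable: given finite simplicial complexes $\Sigma'\subseteq\Sigma$ and a simplicial map $\varphi:\Sigma'\to S^2$, decide whether $\varphi$ extends continuously to $|\Sigma|$.*

*Proof of Theorem 1.1.* By Theorem 3.1, it suffices to show that the existence of an $\mathcal R$-solution is undecidable. For polynomials, this is Theorem 5.1. We treat the other three classes together by a reduction from Theorem 5.2.

Extendability is unchanged by homotopies of $\varphi$ and by homotopy equivalences of the target. After a fixed number of barycentric subdivisions and composition with a fixed simplicial homotopy equivalence, we may therefore assume that the target is the boundary of a tetrahedron. Place this tetrahedron in $\mathbb R^3$ with integer vertices and with the origin in its interior. By radial projection, $\varphi$ extends to the boundary if and only if it extends to a map $|\Sigma|\to\mathbb R^3\setminus\{0\}$.

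Let $[d]$ be the vertex set of $\Sigma$, and realize $|\Sigma|$ in the standard simplex. Let $\varphi_i\in\mathbb Z^3$ be the image of vertex $i$ if $i$ belongs to $\Sigma'$, and zero otherwise. Define
$$
\chi(\theta)=(\|\theta\|^2-1)^2+\sum_{\substack{\emptyset\ne I\subseteq[d]\\ I\notin\Sigma}}\ \prod_{i\in I}\theta_i^2,\qquad
\tilde\varphi(\theta)=\sum_i\theta_i^2\varphi_i,
$$
and define $\chi'$ like $\chi$, using $\Sigma'$. The zero sets of $\chi$ and $\chi'$ are the compact preimages of $|\Sigma|$ and $|\Sigma'|$ under coordinatewise squaring. Consider the equation
$$
z_*\bigl(\chi(\theta)+\|\tilde\varphi(\theta)+\chi'(\theta)z\|^2\bigr)=1 \tag{12}
$$
in the unknowns $z_*\in\mathbb R$ and $z\in\mathbb R^3$.

Suppose that (12) has a continuous solution. Then $\tilde\varphi+\chi'z$ has no zero on $\{\chi=0\}$. Composing it with the coordinatewise nonnegative square root gives an extension of $\varphi$ to a map $|\Sigma|\to\mathbb R^3\setminus\{0\}$.

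Conversely, suppose that such an extension exists, and let $\psi$ be its pullback to $\{\chi=0\}$. The continuous map $\psi-\tilde\varphi$ vanishes where $\chi'=0$. Hence
$$
\tilde\varphi+\chi'\cdot\frac{\psi-\tilde\varphi}{\chi'+\delta}\longrightarrow\psi
$$
uniformly on $\{\chi=0\}$ as $\delta\downarrow0$. Fix $\delta$ so small that the left side has no zero. By the Weierstrass approximation theorem, the fraction can be replaced by a polynomial vector $z(\theta)$ without creating a zero. The parenthesized expression in (12) is then a positive polynomial on $\mathbb R^d$, and we take $z_*$ to be its reciprocal.

Thus an extendable instance gives a pole-free rational solution, and a nonextendable instance gives no continuous solution. This proves undecidability for all three classes. ∎

**Remark 5.3.** Equation (12) always has a rational solution on $\{\tilde\varphi\ne0\}$, with $z=0$. It has another on $\{\chi'\ne0\}$, with $z=((1,0,0)^\top-\tilde\varphi)/\chi'$. These two open sets cover $\mathbb R^d$. The proof of (a) ⇒ (b) uses only ring operations, so it applies over each set separately. Every one of these instances therefore has two explicit rational vanishing pairs, at least one of which is valid at each point.

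### 5.2 Separating the Classes of Transformations

**Theorem 5.4.** *Among the DAEs $f_J$ of either type in Theorem 1.1, there are instances that are globally regularizable by*

1. *pole-free rational transformations but not polynomial ones;*
2. *analytic transformations but not pole-free rational ones;*
3. *smooth transformations but not analytic ones.*

*Proof.* Apply Theorem 3.1, with one parameter $\theta$, to the respective equations
$$
(1+\theta^2)z=1,\qquad z^2=1+\theta^2,\qquad(1+\theta z_1)\bigl(1+(\theta-1)z_2\bigr)=0.
$$
The first two cases are immediate.

For an analytic solution of the third equation, one factor would vanish identically. This is impossible, because the first factor equals $1$ at $\theta=0$ and the second equals $1$ at $\theta=1$. For a smooth solution, take bump functions $\beta_0,\beta_1$ with disjoint supports, equal to $1$ near $0$ and near $1$ respectively. Then set $z_1=(\beta_0-1)/\theta$ and $z_2=(\beta_1-1)/(\theta-1)$. ∎

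## 6 Conclusion

For Jacobians of corank one expanded in algebraically independent monomials, we have located the coefficient rank at which globally invertible regularization becomes undecidable. With rank-one coefficients, the algorithm of Oki and Song always finds a constant certificate. With rank-two coefficients, no algorithm decides whether a global certificate exists, or whether the associated DAE has a global regularization, in any of our four classes. A terminating method for this case must therefore accept pivoting or leave some regularizable inputs unresolved.

Two questions remain open. For linear symbolic matrices, our construction needs coefficients of rank three, and we do not know whether the rank-two case is decidable. Also, our proof uses degenerate parameter values, so it does not settle the problem for DAEs that are promised to be well posed at every parameter value.
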